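# Flat Updates, Heavy Tails: The Weight Spectrum of Muon and HTMuon

Claude

*Autonomous unpublished manuscript*

## Abstract

`HTMuon` raises the singular values of the momentum to a power $p$, on the premise that heavier-tailed updates produce heavier-tailed weights. We ask which tail exponent the weights actually acquire, and we answer this for a tall linear layer in the noisy quadratic model. We prove matching upper and lower bounds on the weight spectrum of the discrete algorithm, with momentum and weight decay. The constants depend on neither the width nor the condition number. For power-law inputs, the weights inherit the exponent of the update only below a plateau, which grows with training unless weight decay stops it. A second mechanism reverses the premise. When the inputs have passed through a square Gaussian layer, the weights develop a power law with exponent $\alpha=1+1/(1-p)$, although the data, noise and updates are light-tailed. In this setting `Muon`, whose updates are exactly flat, has the heaviest tail in the family, with $\alpha=2$.

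## 1 Introduction

Matrix-based optimizers let the designer choose the spectrum of every update. `Muon` (Jordan et al., 2024) replaces the momentum $U\Sigma V^\top$ by $UV^\top$, so its updates are flat. Heavy-Tailed Self-Regularization (HT-SR) theory concerns a different spectrum, that of the trained weights. It associates good models with a small power-law (PL) exponent $\alpha$ of the weights' empirical spectral density (ESD) (Martin and Mahoney, 2021).

Pang et al. (2026) recently connected the two. Their optimizer `HTMuon` uses the update $U\Sigma^pV^\top$. If the momentum has singular values proportional to $k^{-s}$, this update has PL exponent $1+1/(2sp)$. They argue that the heavier tail passes to the weights, and they measure smaller weight exponents than under `Muon`.

However, their calculation covers a single update. The weights are a sum of many updates whose singular vectors change and whose errors are corrected by later gradients. This leaves a basic question open: *what is the PL exponent of the weights as a function of $p$?*

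We answer it for a tall linear layer trained under gradient noise. The answer depends on the input covariance and on the *memory* of training, which is the smaller of the number of steps and the weight-decay time. In the table, a *hard edge* means that a fraction of order $\sqrt h$ of the covariance eigenvalues lies below $h$ times the median.

| Input covariance | Memory | $\alpha$ of the update | $\alpha$ of the weights |
|---|---|---|---|
| Power law | short | $1+\frac1{2sp}$ | $1+\frac1{2sp}$ |
| Power law | long | $1+\frac1{2sp}$ | no tail |
| Power law with a hard edge | long | $1+\frac1{2sp}$ | $1+\frac1{1-p}$ |
| Square Gaussian layer | long | no tail | $1+\frac1{1-p}$ |

Our contributions are as follows.

- We prove a two-sided law for the weight spectrum of `Muon` and `HTMuon` under an arbitrary input covariance (Theorem 5.1). It holds at a fixed learning rate and assumes no alignment of singular vectors.
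- We determine which singular values of the weights inherit the exponent of the update (Corollary 5.2).
- We show that increasing $p$ can make the update heavier-tailed and the weights lighter-tailed on the same problem (Corollary 5.3). We also show that `Muon` creates the exponent $\alpha=2$ from Gaussian data and noise (Corollary 5.4).

## 2 Related Work

**Spectral Optimizers under Noise.** The family $U\Sigma^pV^\top$ is also studied by Qi et al. (2026) and Dong and Sawin (2026). Closest to our mechanism, Wu et al. (2026) replace its random preconditioner by a power of the Hessian. They obtain a scalar recursion for each mode and observe that lowering $p$ amplifies noise in flat directions. They present this replacement as a modelling approximation. Compagnoni et al. (2024) derive an analogous stationary variance for `SignSGD` from a stochastic differential equation. Paquette et al. (2026) analyze `Muon`'s square-root preconditioning in high-dimensional least squares, while Xie (2026) and Chen et al. (2026) study its response to a weak gradient under noise. These works address drift, covariance and loss. We control the singular values of the weights produced by the nonlinear algorithm, uniformly in the width and conditioning.

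**Origins of Heavy Tails.** Multiplicative noise can make the distribution of SGD iterates heavy-tailed (Gürbüzbalaban et al., 2021). Heavy-tailed ESDs have been linked to large steps (Kothapalli et al., 2025), structured random matrix ensembles (Hodgkinson et al., 2025) and power-law targets (Defilippis et al., 2025). For `Muon`, Beneventano et al. (2026) give a criterion for spectral flattening along a projected deterministic flow. To our knowledge, no earlier result determines a weight tail exponent for `Muon` or `HTMuon`.

## 3 Motivation

### 3.1 Background on PL Exponents

The ESD of $W$ is the empirical distribution of its squared singular values. We say that it has PL exponent $\alpha$ on a window if the number of these values above $x$ is proportional to $x^{1-\alpha}$ there, up to constant factors. Singular values proportional to $k^{-s}$ give $\alpha=1+1/(2s)$, as in Lemma 4.1 of Pang et al. (2026).

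### 3.2 Equal Steps Can Give Unequal Weights

The following heuristic is in the spirit of Wu et al. (2026). Along an input direction of variance $h$, the gradient noise has size $h^{1/2}$. With learning rate $\eta$, `HTMuon` therefore takes random steps of length $\eta h^{p/2}$, and the loss pulls the weight back at rate $\eta h^{(1+p)/2}$. If the memory is $T$ steps, the squared weight should be about

$$v(h)=\min\left\{\eta^2T\,h^{p},\ \ \eta\,h^{-(1-p)/2}\right\}.\tag{1}$$

The first branch follows the update and favors strong inputs. The second follows the preconditioner and favors weak inputs.

Turning this into a theorem requires care. The update couples all directions, and their relaxation times differ by unbounded factors. An error that is small relative to the whole matrix could still accumulate in a slow direction. Lemma A.2 rules this out: the drift error in each group of directions is proportional to the signal in that same group.

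## 4 Methodology

We use the noisy quadratic model, in which the noise covariance is proportional to the curvature (Zhang et al., 2019). Call a random $m\times n$ matrix *standard* if its entries are independent $\mathcal N(0,1/m)$.

**Assumption 4.1 (Tall linear layer).** We have $m\ge2n$ and $f(W)=\frac12\|(W-W_*)H^{1/2}\|_F^2$ on $\mathbb R^{m\times n}$, where $0\prec H\preceq I$. The eigenvalues of $H$ are $h_1\ge\dots\ge h_n$, with orthonormal eigenvectors $e_j$.

**Assumption 4.2 (Gradient noise).** The stochastic gradient at step $u$ is
$$G_u=(W_u-W_*)H+\nu\,\Xi_uH^{1/2},$$
where the $\Xi_u$ are independent standard matrices and $\nu^2=(1+\beta)/(1-\beta)$.

Least squares on fixed features, with fresh Gaussian label noise at each step, has exactly this form. Starting from a deterministic $W_0$ and $M_{-1}=0$, we run

$$M_u=\beta M_{u-1}+(1-\beta)G_u,\qquad O_u=\rho(M_u),\qquad W_{u+1}=(1-\eta\lambda)W_u-\eta O_u,\tag{2}$$

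where $\rho(U\Sigma V^\top)=U\Sigma^pV^\top$. This is `HTMuon` for $0<p<1$ and `Muon` with exact SVD for $p=0$.

The normalizations only fix units. For a general $\nu$ and $H\preceq LI$, put $\nu_0=\nu\sqrt{(1-\beta)/(1+\beta)}$. Measure weights in units of $\nu_0/\sqrt L$, divide $H$ by $L$, and replace $\eta$ by $\eta\nu_0^{p-1}L^{(1+p)/2}$ while keeping $\eta\lambda$ fixed. The usual shape factor $\sqrt{m/n}$ is absorbed into $\eta$ in the same way.

## 5 Theoretical Analysis

**Notation.** We write $\|\cdot\|$ for the spectral norm and $\sigma_k$ for the $k$-th largest singular value. Positive constants $c,C$ may change from line to line. They depend only on $p$ and $\beta$, and on $s$ where it appears. The relation $x\asymp y$ means $cy\le x\le Cy$.

Fix a time $t\ge1$ and a number $R\ge\|W_0\|+\|W_*\|$. The memory is $T=\min\{t,1/(\eta\lambda)\}$, and $v$ is given by (1). Define

$$N_W(x)=\#\{k:\sigma_k(W_t)^2>x\},\qquad N_v(x)=\#\{j:v(h_j)>x\},\qquad x_0=R^2\log(1/\eta).$$

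### 5.1 The Weight Spectrum

**Theorem 5.1.** *Fix $p,\beta\in[0,1)$. Under Assumptions 4.1 and 4.2, suppose that*
$$\epsilon:=R+\sqrt\eta+T^{-1/2}+\beta\eta\sqrt T\le c.$$
*Then the following hold with probability at least $1-Cte^{-cm}$.*

*(a) For all $u<t$ and $k\le n$, we have $\sigma_k(M_u)\asymp h_k^{1/2}$ and $\sigma_k(O_u)\asymp h_k^{p/2}$.*

*(b) For all $x>x_0$,*
$$N_W(Cx)\ \le\ N_v(x)\ \le\ C\,N_W(cx).$$
*When $p=0<\beta$, the first inequality is asserted only for $x<\eta^2T=\sup v$.*

*(c) Whenever $v(h_j)>x_0$, we have $\|W_te_j\|^2\asymp v(h_j)$.*

The proof is in Appendices A.1–A.4. The condition on $R$ means that noise dominates the gradient. Without momentum, the theorem covers exponentially many steps at a fixed learning rate. With momentum, it covers exponentially many steps when $\lambda\ge C\eta$, and $c/\eta^2$ steps for any smaller $\lambda$.

### 5.2 When the Weights Inherit the Tail

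The next two corollaries hold under the hypotheses and on the event of Theorem 5.1. All corollaries are proved in Appendix A.5.

**Corollary 5.2.** *Let $h_j=j^{-2s}$ with $s>0$, let $R=0$, and assume $p>0$ or $\beta=0$. Put $k_*=(\eta T)^{1/(s(1+p))}$. For $k\le cn$ and $u<t$, we have $\sigma_k(O_u)\asymp k^{-sp}$, whereas*

$$\sigma_k(W_t)\asymp\begin{cases}\eta\sqrt T\,(k+k_*)^{-sp},&k_*\le n,\\[2pt] \sqrt\eta\;n^{s(1-p)/2},&k_*>n.\end{cases}$$

Thus the exponent $1+1/(2sp)$ passes to the singular values of rank beyond $k_*$, and the leading $k_*$ form a plateau. Weight decay stops the plateau at $k_*=\lambda^{-1/(s(1+p))}$. When $\lambda=\beta=0$, the plateau eventually removes the whole tail, even though every update is still heavy-tailed.

### 5.3 When the Ordering Is Reversed

Changing only the weak end of the covariance gives the opposite dependence on $p$.

**Corollary 5.3.** *Let $h_j=j^{-2s}\big(1-\frac{j-1}{n}\big)^2$ with $s>0$. Let $R=\beta=\lambda=0$ and $t\ge n^{2s+2}/\eta$. For $k\le cn$ and $u<t$,*

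$$\sigma_k(M_u)\asymp k^{-s},\qquad\sigma_k(O_u)\asymp k^{-sp},\qquad\sigma_k(W_t)\asymp\sqrt\eta\,\big(n^{1+s}/k\big)^{(1-p)/2}.$$

The update exponent $1+1/(2sp)$ decreases with $p$. The weight exponent $1+1/(1-p)$ increases with $p$ and does not depend on $s$.

A hard edge also arises without being designed. It appears whenever white inputs pass through a random square linear layer.

**Corollary 5.4.** *Let $H=\Omega\Omega^\top/5$, where $\Omega\in\mathbb R^{n\times n}$ has independent $\mathcal N(0,1/n)$ entries and is independent of the noise. Fix $p,\beta,\eta,\lambda,R$. Let $n\to\infty$ with $m\ge2n$, $\log t=o(n)$, $\epsilon\le c$ and $T\to T_\infty\in(0,\infty]$. Almost surely,*

$$c\Big(\frac\eta x\Big)^{\frac1{1-p}}\le\liminf\frac{N_W(x)}n\le\limsup\frac{N_W(x)}n\le C\Big(\frac\eta x\Big)^{\frac1{1-p}}$$

*for all $x$ with $C(\eta+x_0)\le x\le c\,\eta\,(\eta T_\infty)^{(1-p)/(1+p)}$.*

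If $\beta=\lambda=0$ and $t\to\infty$, the window has no upper end. Every limiting ESD then has a power-law tail with $\alpha=1+1/(1-p)$. `Muon` gives $\alpha=2$, the value that Martin and Hinrichs (2025) associate with ideal learning. The recommended `HTMuon` setting $p=1/8$ gives $\alpha=15/7$.

`SGD` has no such tail. For $p=1$ and $\beta=0$, recursion (2) is linear. Its solution is a matrix of norm at most $R$, plus a standard matrix times a fixed matrix of norm at most $\sqrt\eta$. Hence $\|W_t\|\le R+2\sqrt\eta$ with high probability.

By Theorem 5.1(c), the large weights in Corollary 5.4 lie along weak inputs. They appear even when $W_0=W_*=0$, where there is nothing to learn.

## 6 Conclusion

For a tall linear layer under gradient noise, the profile (1) determines the weight spectrum of `Muon` and `HTMuon` up to constants. Short memory lets the weights inherit the tail of the update, which supports the design of `HTMuon` under weight decay. Long memory makes them follow the preconditioner. In that regime flat updates can produce the heaviest tails, and a small $\alpha$ can be caused entirely by noise.

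## Limitations

We treat one tall linear layer with exact SVD and Gaussian noise proportional to the curvature, in the noise-dominated regime. Square and wide layers and Newton–Schulz approximations are not covered. With momentum we require $T\le c/\eta^2$, so the power law is then proved only on a finite window. Our constants are not optimized and may deteriorate as $\beta\to1$. We report no experiments, and our results do not contradict the measurements of Pang et al. (2026), which use weight decay.

## A Proofs

**Standard facts.** We use the Löwner–Heinz inequality, which states that $0\prec S\preceq S'$ implies $S^r\preceq S'^r$ for $0\le r\le1$. We also use the divided-difference formula for derivatives of matrix functions. Both are in Bhatia (1997).

For a standard matrix $Z$ we use two further facts.

- If $\phi$ is $L$-Lipschitz in Frobenius norm, then $\mathbb Ee^{\zeta(\phi(Z)-\mathbb E\phi(Z))}\le e^{\zeta^2L^2/(2m)}$ (Boucheron et al., 2013).
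- All singular values of $Z$ lie within $\sqrt{n/m}+r$ of $1$, except with probability $2e^{-mr^2/2}$ (Davidson and Szarek, 2001).

**Notation.** By orthogonal equivariance, take $H$ diagonal. We may assume $m\ge C$, since otherwise the probability bound is vacuous. For $b\ge0$, let $\Pi_b$ be the coordinate projection onto the *block* $\{j:2^{-b-1}<h_j\le2^{-b}\}$.

Put $\vartheta=\sqrt{1-\beta^2}$ and $D_u=W_u-W_*$. Starting from $\bar D_{-1}=Z_{-1}=0$, define

$$\bar D_u=\beta\bar D_{u-1}+(1-\beta)D_u,\qquad A_u=\bar D_uH^{1/2},\qquad Z_u=\beta Z_{u-1}+\vartheta\,\Xi_u.$$

Then $M_u=(A_u+Z_u)H^{1/2}$. Write $\mathbb E_u$ and $\mathbb P_u$ for conditioning on $\Xi_0,\dots,\Xi_{u-1}$. These matrices determine $A_u$. We use the convention $\beta^0=1$.

Call a matrix *regular* if its singular values lie in $[\vartheta/4,7/4]$. Each $Z_u$ with $u\ge0$ is a standard matrix times a scalar in $[\vartheta,1]$. Any such matrix is regular except with probability $2e^{-cm}$. Let $\mathcal G$ be the open set of matrices with all singular values in $(\vartheta/10,2)$. If $Z$ is regular and $\|A\|\le\vartheta/8$, then $A+Z\in\mathcal G$.

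### A.1 Smoothness without a Condition Number

The first lemma is in the spirit of relative perturbation bounds for the polar factor (Li, 1997).

**Lemma A.1.** *There is a smooth map $F:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ with the following properties.*

1. *On $\mathcal G$, we have $F(Y)H^{p/2}=\rho(YH^{1/2})$. Everywhere, $F(QYJ)=QF(Y)J$ for orthogonal $Q$ and diagonal sign matrices $J$.*
2. *$\|F(Y)\|\le C$ and $\|F'(Y)[E]\|_F\le C\|E\|_F$.*
3. *For every $b$, $\|F'(Y)[E]\Pi_b\|\le C\|E\|$ and $\|F''(Y)[E_1,E_2]\Pi_b\|\le C\|E_1\|\|E_2\|$.*
4. *The function $d_j=\frac1m\sum_l\partial F_{lj}/\partial Y_{lj}$ satisfies $|d_j|\le C$ everywhere and $d_j\ge c$ on $\mathcal G$.*

**Proof.** Put $a=(1-p)/2\in(0,1/2]$. For $cI\preceq S\preceq CI$, define
$$\Lambda=H^{1/2}SH^{1/2},\qquad\Phi(S)=H^{1/2}\Lambda^{-a}H^{-p/2}=(H^{1/2}\Lambda^{-1/2})(\Lambda^{p/2}H^{-p/2}).$$
Then $\rho(YH^{1/2})=Y\Phi(Y^\top Y)H^{p/2}$ on $\mathcal G$. Since $cH\preceq\Lambda\preceq CH$, Löwner–Heinz bounds both bracketed factors by $C$.

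*Frobenius bound.* For symmetric $E$, put $\tilde E=\Lambda^{-1/2}H^{1/2}EH^{1/2}\Lambda^{-1/2}$, so that $\|\tilde E\|_F\le C\|E\|_F$. The divided-difference formula gives
$$\Phi'(S)[E]=(H^{1/2}\Lambda^{-1/2})\,\hat E\,(\Lambda^{p/2}H^{-p/2}).$$
Here, in an eigenbasis of $\Lambda$ with eigenvalues $\ell_i$,
$$\hat E_{ij}=\ell_i\ell_j^{a}\,\frac{\ell_i^{-a}-\ell_j^{-a}}{\ell_i-\ell_j}\,\tilde E_{ij}=\frac{r^{1-a}-r}{r-1}\,\tilde E_{ij},\qquad r=\ell_i/\ell_j,$$
with the limiting value at $r=1$. The multiplier has modulus at most $1$, because $r^{1-a}$ lies between $1$ and $r$. Hence $\|\Phi'(S)[E]\|_F\le C\|E\|_F$.

*Block bounds.* With $\mathcal R_z=(S+zH^{-1})^{-1}$, the integral formula for $\Lambda^{-a}$ gives
$$\Phi(S)=\frac{\sin\pi a}{\pi}\int_0^\infty z^{-a}\,\mathcal R_zH^{a-1}\,dz.$$
We have $\|\mathcal R_z\|\le C$ and $\mathcal R_z=(I-\mathcal R_zS)H/z$, so $\|\mathcal R_z\Pi_b\|\le C\min\{1,2^{-b}/z\}$. Each derivative of $\mathcal R_z$ in $S$ is a signed sum of products $\mathcal R_zE_1\mathcal R_z\cdots$ ending in $\mathcal R_z$. The first two derivatives of $\Phi(S)\Pi_b$ are therefore bounded in spectral norm by
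$$C\,2^{b(1-a)}\int_0^\infty z^{-a}\min\{1,2^{-b}/z\}\,dz\le C.$$

*Extension.* Choose an odd $\chi\in C_c^\infty$ with $\chi(x)=x$ on $[0,2]$. Choose an even $\psi\ge c$ with $\psi-1\in C_c^\infty$ and $\psi(x)=x^2$ on $[\vartheta/10,2]$. For $Y=U\Sigma V^\top$, set
$$F(Y)=U\chi(\Sigma)V^\top\,\Phi\big(V\psi(\Sigma)V^\top\big).$$
Property 1 is immediate. The matrices $U\chi(\Sigma)V^\top$ and $V\psi(\Sigma)V^\top$ are submatrices of $\chi(\mathcal Y)$ and $\psi(\mathcal Y)$, where $\mathcal Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$.

Write $\chi$ and $\psi-1$ as Fourier integrals. By Duhamel's formula, the first derivative of $e^{\mathrm i\zeta\mathcal Y}$ is bounded by $|\zeta|$ in both norms. Its second derivative is bounded by $\zeta^2$ in spectral norm. Properties 2 and 3 now follow from the chain rule.

*Property 4.* The upper bound follows from property 2. At full-rank matrices, $\rho$ is the gradient of the convex function $\sum_k\sigma_k^{1+p}/(1+p)$. Thus, on $\mathcal G$, the Jacobian of $F(Y)e_j$ with respect to $Ye_j$ is positive semidefinite.

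Let $x$ be a unit vector orthogonal to the range of $Y$. The perturbation $xe_j^\top$ leaves $Y^\top Y$ unchanged to first order. So the quadratic form of the Jacobian at $x$ equals $\Phi_{jj}=h_j^a(\Lambda^{-a})_{jj}$, which is at least $c$ by Löwner–Heinz. The trace of the Jacobian is therefore at least $c(m-n)\ge cm/2$. $\square$

**Lemma A.2.** *Let $Z$ be standard, and put $\bar F(A)=\mathbb EF(A+Z)$ and $K=\operatorname{diag}(\mathbb Ed_j(Z))$. Then $cI\preceq K\preceq CI$, and for all $A$ and $b$,*
$$\|(\bar F(A)-AK)\Pi_b\|\le C\,\|A\|\,\|A\Pi_b\|.$$

**Proof.** The bounds on $K$ follow from property 4 and $\mathbb P(Z\notin\mathcal G)\le2e^{-cm}$.

The map $\bar F$ inherits the symmetry in property 1. Row and column sign changes force $\bar F'(0)$ to act by entrywise multiplication. Row permutations force the multiplier to depend only on the column. Hence $\bar F'(0)[E]=EK$.

Put $A^\theta=A-(1-\theta)A\Pi_b$ for $\theta\in[0,1]$, so that $\|A^\theta\|\le\|A\|$. Right multiplication by $J=I-2\Pi_b$ fixes $A^0$, so $\bar F(A^0)\Pi_b=0$. Consequently,
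$$(\bar F(A)-AK)\Pi_b=\int_0^1\big(\bar F'(A^\theta)-\bar F'(0)\big)[A\Pi_b]\,\Pi_b\,d\theta.$$
The second-derivative bound in property 3 finishes the proof. $\square$

### A.2 The Martingale Part

In this subsection and the next, we run (2) with $O_u$ replaced by $F(A_u+Z_u)H^{p/2}$. Lemma A.4 will show that, with high probability, this does not change the trajectory.

We remove the time correlation caused by momentum with the classical Poisson equation method (Benveniste et al., 1990). With $Z$ standard, define
$$g_k(A,z)=\mathbb EF\big(A+\beta^kz+\sqrt{1-\beta^{2k}}\,Z\big)-\bar F(A),\qquad\Psi=\sum_{k\ge1}g_k.$$
Use the same $Z$ in both terms of $g_k$. The two arguments of $F$ then differ by a matrix of expected norm at most $C\beta^k(1+\|z\|)$. By property 3 the series converges, and for $\|z\|\le2$,

$$\|\Psi(A,z)\Pi_b\|\le C\beta,\qquad\|(\Psi(A,z)-\Psi(\tilde A,z))\Pi_b\|\le C\beta\|A-\tilde A\|.\tag{3}$$

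Since $\mathbb E_u\,g_k(A_u,Z_u)=g_{k+1}(A_u,Z_{u-1})$, the matrix
$$\xi_u=\sum_{k\ge0}g_k(A_u,Z_u)-\Psi(A_u,Z_{u-1})$$
satisfies $\mathbb E_u\xi_u=0$. By property 2, it is a $C$-Lipschitz function of $\Xi_u$ in Frobenius norm. Putting $r_u=\bar F(A_u)-D_uH^{1/2}K$, we obtain

$$F(A_u+Z_u)=D_uH^{1/2}K+r_u+\xi_u+\Psi(A_u,Z_{u-1})-\Psi(A_u,Z_u).\tag{4}$$

Define
$$\Gamma=\eta KH^{(1+p)/2},\qquad\Theta=(1-\eta\lambda)I-\Gamma,\qquad\tau(h)=\min\{T,\ \eta^{-1}h^{-(1+p)/2}\}.$$
Then $v(h)=\eta^2h^p\tau(h)$. For each block, write
$$\gamma_b=\eta2^{-b(1+p)/2},\qquad\tau_b=\tau(2^{-b}),\qquad v_b=v(2^{-b}),\qquad\omega_b=R+\sqrt{v_b}.$$
On block $b$, the values $v(h_j)$ are within a factor $2$ of $v_b$. Also $\epsilon^{-2}\le\tau_b\le1/\gamma_b$.

For small $\epsilon$, the diagonal matrix $\Theta$ has entries in $[1/2,1)$, and $\min\{t,(1-\Theta_{jj})^{-1}\}\asymp\tau(h_j)$. Summing geometric series gives

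$$\sum_{k<t}\Theta_{jj}^{2k}\asymp\tau(h_j),\qquad\sum_{k<t}\|\Theta^k\Pi_b\|\le C\tau_b,\qquad\tau_b\|(I-\Theta)\Pi_b\|\le C.\tag{5}$$

Substituting (4) into the recursion and solving it yields

$$W_u=L_u-X_u\,v(H)^{1/2}-\Delta_u,\qquad\Delta_u=\eta(B_u+P_u)H^{p/2},\tag{6}$$

where
$$L_u=W_0\Theta^u+W_*\Gamma\sum_{k<u}\Theta^k,\qquad X_u=\sum_{i<u}\xi_i\Theta^{u-1-i}\tau(H)^{-1/2},$$
$$B_u=\sum_{i<u}r_i\Theta^{u-1-i},\qquad P_u=\sum_{i<u}\big[\Psi(A_i,Z_{i-1})-\Psi(A_i,Z_i)\big]\Theta^{u-1-i}.$$
Since $\Gamma\preceq I-\Theta$, we have $\|L_u\|\le R$.

**Lemma A.3.** *There are constants $c_1,C_1$ such that the following hold with probability at least $1-Cte^{-cm}$.*

1. *Every $Z_u$ with $0\le u<t$ is regular.*
2. *$\|X_u\|\le C_1$ for all $u\le t$.*
3. *If $\max_{u<t}\|A_u\|\le\vartheta/8$, then every column of $X_t$ has norm at least $c_1$.*

**Proof.** The first claim is a union bound.

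For the second, fix unit vectors $x,y$. Then $x^\top X_uy=\sum_{i<u}x^\top\xi_iy_i$, where the $y_i$ are deterministic and $\sum_i\|y_i\|^2\le C$ by (5). Applying Gaussian concentration conditionally at each step gives
$$\mathbb E\exp(\zeta\,x^\top X_uy)\le\exp(C\zeta^2/m).$$
Take a union bound over $1/4$-nets of the two spheres, of sizes at most $9^m$ and $9^n$. For large $C_1$, this gives $\mathbb P(\|X_u\|>C_1)\le2e^{-m}$.

For the third claim, fix $j$ and put $q_u=\sum_{k\ge0}\beta^k\,\mathbb P_u(Z_{u+k}\text{ is not regular})$. When $\|A_u\|\le\vartheta/8$, Gaussian integration by parts and property 4 give
$$\mathbb E_u\langle\xi_ue_j,\Xi_ue_j\rangle=\vartheta\sum_{k\ge0}\beta^k\,\mathbb E_u\,d_j(A_u+Z_{u+k})\ge c-Cq_u.$$
Since $\mathbb Eq_u\le Ce^{-cm}$, Markov's inequality makes the right side at least $c/2$, except with probability $Ce^{-cm}$. As $\mathbb E\|\Xi_ue_j\|^2=1$, Cauchy–Schwarz then gives $\mathbb E_u\|\xi_ue_j\|^2\ge c$. Conditional Gaussian concentration of $\|\xi_ue_j\|$ now yields
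$$\mathbb P\big(\|A_u\|\le\vartheta/8\ \text{ and }\ \|\xi_ue_j\|<c\big)\le Ce^{-cm}.$$

Put $\theta_u=\Theta_{jj}^{t-1-u}\tau(h_j)^{-1/2}$ and $w_u=\sum_{i<u}\theta_i\xi_ie_j=\Theta_{jj}^{t-u}X_ue_j$. Then $\sum_{u<t}\theta_u^2\asymp1$, and
$$\|X_te_j\|^2=\sum_{u<t}\theta_u^2\|\xi_ue_j\|^2+2\sum_{u<t}\theta_u\langle w_u,\xi_ue_j\rangle.$$
Under the hypothesis of claim 3 and outside the exceptional events above, the first sum is at least a constant $c'$.

On the event of claim 2, inserting the predictable indicators $\mathbf 1\{\|w_u\|\le C_1\}$ does not change the second sum. With these indicators, that sum is sub-Gaussian with variance proxy $C/m$. Its modulus is therefore at most $c'/4$, except with probability $2e^{-cm}$. A union bound over $u<t$ and $j\le n$ completes the proof. $\square$

### A.3 The Nonlinear Error

**Lemma A.4.** *On the event of Lemma A.3, if $\epsilon\le c$, then for all $u\le t$ and all $b$,*

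$$\|A_u\|\le\vartheta/8,\qquad\|\Delta_u\Pi_b\|\le C\epsilon\big(\gamma_b\tau_b\,\omega_b+\mathbf 1_{\beta>0}\sqrt{v_b}\big).\tag{7}$$

**Proof.** We show by induction on $u$ that $\|W_u\Pi_b\|\le(2C_1+2)\omega_b$ for all $b$. This holds at $u=0$. Assume it at all times $i<u$. The constants below do not depend on $u$.

*Size of the signal.* The hypothesis gives $\|A_i\Pi_b\|\le C2^{-b/2}\omega_b$. Since $2^{-b}v_b\le\gamma_b$, summing over blocks gives

$$\|A_i\|\le C\sum_b2^{-b/2}\omega_b\le C(R+\sqrt\eta)\le C\epsilon.\tag{8}$$

*Increments.* Put $\iota_b=\eta\lambda\omega_b+\eta2^{-bp/2}$. We have $\iota_b\le2\epsilon\omega_b$, because $\eta\lambda\le\epsilon^2$ and $\eta2^{-bp/2}=\sqrt{v_b/\tau_b}$. As $F$ is bounded, each step so far changes $W\Pi_b$ by at most $C\iota_b$.

Now $\bar D_0-D_0=-\beta D_0$, and
$$\bar D_i-D_i=\beta(\bar D_{i-1}-D_{i-1})-\beta(W_i-W_{i-1}).$$
It follows that

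$$\|(\bar D_i-D_i)\Pi_b\|\le C(\beta^iR+\iota_b).\tag{9}$$

The same bound holds for $\bar D_{i+1}-\bar D_i=(1-\beta)(D_{i+1}-\bar D_i)$ when $i+1<u$. Multiplying by $2^{-b/2}$ and summing over blocks gives

$$\|A_{i+1}-A_i\|\le C(\beta^i+\eta\lambda+\eta).\tag{10}$$

*The drift error.* Write $r_i=(\bar F(A_i)-A_iK)+(\bar D_i-D_i)H^{1/2}K$. Lemma A.2, (8) and (9) give
$$\|r_i\Pi_b\|\le C2^{-b/2}(\epsilon\omega_b+\beta^iR).$$
Using (5) and $\epsilon\tau_b\ge1$, we obtain
$$\eta\|B_uH^{p/2}\Pi_b\|\le C\gamma_b(\epsilon\tau_b\omega_b+R)\le C\epsilon\gamma_b\tau_b\omega_b.$$

*The momentum error.* Summation by parts gives
$$P_u=\Psi(A_0,Z_{-1})\Theta^{u-1}-\Psi(A_{u-1},Z_{u-1})+\sum_{i=0}^{u-2}\big[\Psi(A_{i+1},Z_i)-\Psi(A_i,Z_i)\Theta\big]\Theta^{u-2-i}.$$
By (3), each bracket restricted to block $b$ has norm at most $C\beta(\|A_{i+1}-A_i\|+\|(I-\Theta)\Pi_b\|)$. Then (5), (10) and $\eta\lambda\tau_b\le1$ give $\|P_u\Pi_b\|\le C\beta(1+\eta\tau_b)$. Hence
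$$\eta\|P_uH^{p/2}\Pi_b\|\le C\beta\sqrt{v_b}\,\big(\tau_b^{-1/2}+\eta\tau_b^{1/2}\big)\le C\epsilon\,\mathbf 1_{\beta>0}\sqrt{v_b}.$$

This proves the bound on $\Delta_u$ in (7). By (6),
$$\|W_u\Pi_b\|\le R+2C_1\sqrt{v_b}+C\epsilon\omega_b,$$
which closes the induction for small $\epsilon$. Finally, (8) gives $\|A_u\|\le\vartheta/8$. $\square$

### A.4 Proof of Theorem 5.1

Work on the event of Lemma A.3. By Lemma A.4, $A_u+Z_u\in\mathcal G$ for every $u<t$. The modified recursion therefore coincides with (2) up to time $t$. Moreover $cH\preceq M_u^\top M_u\preceq CH$, which proves (a).

*First inequality in (b).* Fix $x>x_0$, and note that $R^2\le x$. Let $\Pi$ project onto the columns with $v(h_j)\le x$, and let $\mathcal B$ be the set of blocks that contain such a column. Then $v_b\le2x$ for $b\in\mathcal B$, and (6) gives
$$\|W_t\Pi\|\le R+C_1\sqrt x+\Big(\sum_{b\in\mathcal B}\|\Delta_t\Pi_b\|^2\Big)^{1/2}.$$
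We bound the sum using (7), in two groups.

- *Blocks with $\gamma_bT\ge1$.* Here $v_b=\eta2^{b(1-p)/2}$ is geometric in $b$, so these $v_b$ sum to at most $Cx$. If there are any such blocks, there are at most $C\log(4x/\eta)$ of them. Since $R^2\log(4x/\eta)\le x_0+4R^2x\le5x$, the group contributes at most $Cx$.
- *Blocks with $\gamma_bT<1$.* Here $\sum(\gamma_b\tau_b)^2\le C$ and $\omega_b^2\le Cx$, so the first term of (7) contributes at most $Cx$. The second term vanishes if $\beta=0$. If $p>0$, it contributes at most $Cx$, because $v_b=\eta^2T2^{-bp}$ is geometric. If $p=0$ and $x<\eta^2T$, this group is empty.

Thus $\|W_t\Pi\|^2\le Cx$. Since $W_t(I-\Pi)$ has rank at most $N_v(x)$, we obtain $N_W(Cx)\le N_v(x)$.

*Part (c).* If $v(h_j)>x_0$, then (6) and (7) give

$$\big\|v(h_j)^{-1/2}W_te_j+X_te_j\big\|\le\delta:=C\epsilon+\big(\log(1/\eta)\big)^{-1/2}.\tag{11}$$

Since $\eta\le\epsilon^2$, we can make $\delta$ as small as we wish by reducing the constant in $\epsilon\le c$. Part (c) follows from $c_1\le\|X_te_j\|\le C_1$.

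*Second inequality in (b).* Keep the $k=N_v(x)$ columns with $v(h_j)>x$. The restriction of $X_t$ to these columns has spectral norm at most $C_1$ and squared Frobenius norm at least $c_1^2k$. So at least $3c_1^2k/(4C_1^2)$ of its singular values exceed $c_1/2$.

By (11), the restriction of $-W_tv(H)^{-1/2}$ differs from that of $X_t$ by a matrix of squared Frobenius norm at most $\delta^2k$. At most $16\delta^2k/c_1^2$ singular values of this difference exceed $c_1/4$. For small $\delta$, Weyl's inequality therefore leaves at least $ck$ singular values above $c_1/4$ in the restriction of $W_tv(H)^{-1/2}$.

Undoing the column scaling multiplies each singular value by at least $\sqrt x$. Restoring the deleted columns cannot decrease any singular value. Hence $N_W(c_1^2x/16)\ge ck$. $\square$

### A.5 Proofs of the Corollaries

Let $v_{(k)}$ be the $k$-th largest of the numbers $v(h_j)$. Suppose that $R=0$, and that $p>0$ or $\beta=0$. Let $\ell$ be an integer at least as large as the constant $C$ in Theorem 5.1(b). Applying that result at $x=v_{(k)}$ and at $x=v_{(\ell k)}/2$ gives

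$$c\,v_{(\ell k)}\le\sigma_k(W_t)^2\le C\,v_{(k)}\qquad(\ell k\le n).\tag{12}$$

The statements about $M_u$ and $O_u$ in the corollaries follow from Theorem 5.1(a).

**Proof of Corollary 5.2.** Here
$$v(h_j)=\eta^2T\,j^{-2sp}\min\{1,(j/k_*)^{s(1+p)}\}\le\eta^2T\max\{j,k_*\}^{-2sp}.$$
Suppose $k_*\le n$ and $k\le n/2$, and put $w=\max\{k,k_*\}$. The displayed bound gives $v_{(k)}\le\eta^2Tw^{-2sp}$. The interval $[w/2,2w]$ contains at least $k$ indices $j\le n$, and each has $v(h_j)\ge c\eta^2Tw^{-2sp}$. Thus $v_{(k)}\asymp\eta^2T(k+k_*)^{-2sp}$.

If $k_*>n$, then $v(h_j)=\eta j^{s(1-p)}$ for all $j$, so $v_{(k)}\asymp\eta n^{s(1-p)}$ for $k\le n/2$. In both cases (12) gives the result for $k\le n/(2\ell)$. $\square$

**Proof of Corollary 5.3.** Since $h_n=n^{-2s-2}$, we have $\eta Th_j^{(1+p)/2}\ge1$ for every $j$. So $v(h_j)=\eta h_j^{-(1-p)/2}$. For $k\le n/2$,
$$v_{(k)}=\eta\,h_{n+1-k}^{-(1-p)/2}\asymp\eta\,(n^{1+s}/k)^{1-p}.$$
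Now apply (12). $\square$

**Proof of Corollary 5.4.** Almost surely, $H\succ0$ and $\|H\|\to4/5$. The eigenvalue distribution of $H$ converges almost surely to a law $\mu$ with density proportional to $\sqrt{(4/5-h)/h}$ on $(0,4/5)$ (Bai and Silverstein, 2010). Since $\log t=o(n)$, the Borel–Cantelli lemma shows that the conclusions of Theorem 5.1 hold for all large $n$.

Fix $y$ with $2\eta\le y<\eta(\eta T_\infty/2)^{(1-p)/(1+p)}$, and put $h_+=(\eta/y)^{2/(1-p)}\le1/4$. For large $n$ we have $\eta Th_+^{(1+p)/2}>2$. By (1),
$$[h_+/2,h_+)\subset\{h:v(h)>y\}\subset(0,h_+).$$
Both outer intervals have $\mu$-measure comparable to $\sqrt{h_+}=(\eta/y)^{1/(1-p)}$. The lower and upper limits of $N_v(y)/n$ are therefore of this order. When $p=0$, we also have $y<\eta^2T$, so both inequalities of Theorem 5.1(b) are available. Applying them at $y=x/C$ and $y=x/c$ proves the claim on the stated window. $\square$
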